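# A sharp criterion for optimality conditions in infinite horizon control of possibly unstable semilinear parabolic equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite horizon tracking problems with a Tikhonov term are considered for nonautonomous semilinear parabolic equations on Lipschitz domains in dimension at most three. The nonlinearity is required to be monotone only for large values of the state. Control and observation act on sets of positive measure, and the control values lie in a bounded closed convex set $K$.

If $K$ is an $L^2$ ball or a box with bounds $\alpha<0<\beta$, first order and no-gap second order conditions are proved without any stability, stabilizability, or detectability assumption. For general $K\neq\{0\}$ we give a Hautus type condition on the limit equations of the linearization. It is necessary and sufficient for the existence of square integrable adjoint states throughout the class of problems having no other limit equations. For one-sided boxes it amounts to exponential stability. For balls and boxes, this condition and the second order sufficient condition imply that the error caused by truncating the horizon decays exponentially away from the final time.

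## 1 Introduction

This paper is concerned with the problem

$$
\text{(P)}\qquad \min_{u\in\mathcal U_{ad}} J(u)=\frac12\int_0^\infty\!\!\int_{\omega_o}(y_u-y_d)^2\,dx\,dt+\frac\nu2\int_0^\infty\!\!\int_\omega u^2\,dx\,dt ,
$$

where $\nu>0$, $\mathcal U_{ad}=\{u\in L^2(0,\infty;L^2(\omega)):u(t)\in K\text{ for a.a. }t\}$, and $y_u$ solves

$$
\partial_ty-\Delta y+ay+f(x,t,y)=g+u\ \text{ in }Q=\Omega\times(0,\infty),\qquad \partial_ny=0,\qquad y(0)=y_0. \tag{1.1}
$$

The set $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded connected Lipschitz domain, and $\omega,\omega_o\subset\Omega$ are measurable with positive measure. Functions on $\omega$ are extended by zero, and $\chi_o$ is the characteristic function of $\omega_o$. The data satisfy $a,y_0\in L^\infty(\Omega)$, $0\le a\not\equiv0$, and $g,y_d\in L^2(Q)\cap L^p(0,\infty;L^2(\Omega))$ with $2\le p<\infty$ and $p>\frac4{4-n}$. By interpolation this includes data with $p=\infty$.

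The set $K\subset L^2(\omega)$ is closed, convex, and bounded. It contains $0$, since otherwise $\mathcal U_{ad}$ is empty. The main examples are

$$
K=\{w:\|w\|_{L^2(\omega)}\le\gamma\},\qquad \gamma>0, \tag{1.2}
$$

$$
K=\{w:\alpha\le w\le\beta\text{ a.e. in }\omega\},\qquad -\infty<\alpha\le0\le\beta<\infty,\quad \alpha<\beta. \tag{1.3}
$$

The Carathéodory function $f$ is of class $C^2$ in $y$, and we usually suppress its arguments $(x,t)$. Uniformly for almost all $(x,t)$ we require:

$$
f(0)=0,\ \text{ and there is }M_f\text{ such that }f_y(y)\ge0\text{ and }f(y)y\ge0\text{ for }|y|\ge M_f, \tag{1.4}
$$

$$
f_y\text{ and }f_{yy}\text{ are bounded for }y\text{ in bounded sets}, \tag{1.5}
$$

$$
f_{yy}\text{ is uniformly continuous in }y\text{ on bounded sets}. \tag{1.6}
$$

For $\omega_o=\Omega$, Casas and Kunisch [6] obtained first order conditions for (P), and second order conditions in the cases (1.2) and (1.3). Both results rest on the further hypothesis

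$$
f_y(x,t,0)\ge-\delta_f\,a(x)\quad\text{for some }\delta_f\in[0,1). \tag{1.7}
$$

It makes the zero state exponentially stable, and it excludes, for instance, $f=y^3-\ell(x,t)y$ with large $\ell\in L^\infty(Q)$. Our aim is to determine what, if anything, must replace (1.7).

**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. We set $Q_T=\Omega\times(0,T)$. For an interval $I$, $\|\cdot\|_I$ is the norm of $L^2(I;L^2(\Omega))$, and $\|\cdot\|_Q=\|\cdot\|_{(0,\infty)}$. Further,

$$
W(I)=L^2(I;H^1(\Omega))\cap H^1(I;H^1(\Omega)^*),\qquad |||z|||_I=\|z\|_{W(I)}+\sup_{t\in I}\|z(t)\| .
$$

Elements of $W(0,\infty)$ tend to zero in $L^2(\Omega)$, so we put $z(\infty)=0$.

For bounded potentials $c$ we use the equations

$$
\partial_tz-\Delta z+cz=h,\qquad\partial_nz=0, \tag{1.8}
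$$

$$
-\partial_t\psi-\Delta\psi+c\psi=h,\qquad\partial_n\psi=0, \tag{1.9}
$$

whose solutions are understood to lie in $W(I)$ for bounded $I$. Time reversal transforms each equation into the other.

**The criterion.** Let $b=a+f_y(\cdot,\cdot,0)$. We call $b$ *stable* if there are $M_b,\lambda_b>0$ such that the solutions of (1.8) with $c=b$, $h=0$ satisfy $\|z(t)\|\le M_be^{-\lambda_b(t-s)}\|z(s)\|$ for all $0\le s\le t$. This holds under (1.7).

Let $\mathcal B(b)$ be the set of weak-$*$ limits in $L^\infty(Q)$ of sequences $b(\cdot,\cdot+t_k)$ with $t_k\to\infty$. It is weak-$*$ closed and invariant under forward time shifts. Hence $\mathcal B(c)\subset\mathcal B(b)$ for every $c\in\mathcal B(b)$. Put

$$
\sigma(\psi)=\sup_{w\in K}\,(-\psi,w),\qquad R=\sup_{w\in K}\|w\| .
$$

The function $\sigma$ is nonnegative, positively homogeneous, and $R$-Lipschitz. Our condition is the following.

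> **(H)** If $c\in\mathcal B(b)$, if $\psi\in L^\infty(0,\infty;L^2(\Omega))$ solves (1.9) with $h=0$, and if $\sigma(\psi(t))=0$ for all $t$, then $\psi=0$.

We prove four results.

1. Under (H), every local minimizer has an adjoint state in $W(0,\infty)\cap L^\infty(Q)$. If (H) fails and $K\ne\{0\}$, this conclusion fails for the global minimizer of some problem whose potential belongs to $\mathcal B(b)$ (Theorems 2.3 and 2.4).
2. For balls, and for boxes with $\alpha<0<\beta$, (H) holds for **every** $f$ satisfying (1.4)–(1.6). For boxes with $\alpha=0$ or $\beta=0$, it is equivalent to stability of $b$ (Proposition 2.2).
3. A second order sufficient condition holds for every $K$. The matching necessary condition holds if $b$ is stable, or if (H) holds and $0$ is interior to $K$ in the sense of (3.8). For balls and boxes, (H) alone therefore gives no-gap conditions (Section 3).
4. For balls and boxes, under (H) and the sufficient condition, nearby stationary points of the problem with horizon $T$ have an error of order $e^{-\lambda(T-t)}\|\bar\varphi(T)\|$ at time $t$, where $\bar\varphi$ is the adjoint state (Theorem 4.1). The error estimate in [6] assumes $f_y\ge0$ and is not localized in time.

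**Earlier work.** Besides [6], the closest paper is [7]. There Casas and Kunisch derive first and second order conditions, and study finite horizon approximations, under detectability and stabilizability assumptions. For the problems considered here we prove detectability, identify the exact form of stabilizability that is needed, and show that it is automatic for balls and two-sided boxes. Stabilization problems with small initial data are treated in [14]. The recent papers [4] and [13] allow $\nu=0$, and [13] allows mixed constraints. Both assume monotone nonlinearities, and we do not address these extensions. Exponential damping of perturbations in semilinear problems is studied in [12].

Several ingredients have known origins.

- For time independent $b$, (H) is a conic version of the Fattorini–Hautus test [2], in the spirit of Brammer's condition [3]. Limit equations go back to Sell [15].
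- The relation between weak observability inequalities and stabilizability is taken from Trélat, Wang, and Xu [17]. On $C^2$ domains, full observability from measurable sets with bounded potentials was recently proved in [20]. We need only weaker inequalities, which follow by compactness on Lipschitz domains.
- Penalized finite horizon problems were used in [5]. Penalization is combined with unique continuation for elliptic problems in [19].
- The curvature term in Section 3 adapts that of Christof and Wachsmuth [8], and the contradiction argument for sufficiency follows [6].

Section 2 treats first order conditions and the sharpness of (H), Section 3 second order conditions, and Section 4 the truncation of the horizon. The linear estimates are proved in the Appendix, independently of Sections 2–4.

## 2 First order optimality conditions and sharpness of (H)

For $u\in\mathcal U_{ad}$, equation (1.1) has a unique solution belonging to $W(0,T)\cap L^\infty(Q_T)$ for all finite $T$ [6, Theorem A.2]. We call $u$ *feasible* if $J(u)<\infty$. A *local minimizer* is a feasible control that minimizes $J$ in an $L^2$ neighborhood within $\mathcal U_{ad}$.

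For $0<S\le\infty$, $J_S$ denotes the cost integrated over $(0,S)$. Given a reference control $\bar u$ with state $\bar y$, we write

$$
v=u-\bar u,\qquad z=y_u-\bar y,\qquad D_S(u)^2=\|z\chi_o\|_{(0,S)}^2+\nu\|v\|_{(0,S)}^2 .
$$

Then $z$ solves (1.8) with

$$
z(0)=0,\qquad h=v,\qquad c=a+\int_0^1f_y(\bar y+\theta z)\,d\theta. \tag{2.1}
$$

**Lemma 2.1.**

(i) The states $y_u$, $u\in\mathcal U_{ad}$, are uniformly bounded in $L^\infty(Q)$. If $u$ is feasible, then $y_u\in W(0,\infty)$ and $\|y_u(t)\|_\infty\to0$.

(ii) With $C$ independent of $u,\bar u,S$, and $y_d$,

$$
|||z|||_{(0,S)}\le CD_S(u),\qquad\|z\|_{L^\infty(Q_S)}\le C\big(D_S(u)+D_S(u)^{2/p}\big). \tag{2.2}
$$

(iii) If admissible controls satisfy $u_k\rightharpoonup u$ in $L^2(Q_T)$, $T<\infty$, then $y_{u_k}\to y_u$ in $L^2(Q_T)$.

(iv) Let $\bar u$ be feasible and let $S_k\in(0,\infty]$ tend to $\infty$. Suppose $J_{S_k}(u_k)<\infty$ and $J_{S_k}(u_k)-J_{S_k}(\bar u)\le\frac14D_{S_k}(u_k)^2$. Then $D_{S_k}(u_k)$ is bounded. It tends to zero if $u_k\rightharpoonup\bar u$ in $L^2(Q_T)$ for every $T<\infty$.

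*Proof.* By (1.4) and (1.5), $f(y)y$ and $f_y$ are bounded below. Testing (1.1) with $y_u$ gives, for some $c_a>0$,

$$
\tfrac d{dt}\|y_u\|^2+c_a\|y_u\|^2\le C(1+\|g(t)\|^2).
$$

Thus $\sup_t\|y_u(t)\|\le C$. Moreover, $y_u$ solves (1.8) with $h=g+u$ and $c=a+\int_0^1f_y(\theta y_u)\,d\theta\ge-C$. Estimate (A.2) on intervals of length at most one gives the uniform $L^\infty$ bound. Consequently these potentials, and those in (2.1), are uniformly bounded.

If $u$ is feasible, Lemma A.3 gives $y_u\in W(0,\infty)$. Then (A.2) on $(t-1,t)$ gives the decay. The same two estimates prove (ii), because $\|v\|_{L^p(0,S;L^2(\Omega))}\le C\|v\|_{(0,S)}^{2/p}$.

For (iii), apply Lemma A.1 to $y_{u_k}-y_u$ along subsequences on which the potentials converge weak-$*$.

Finally,

$$
J_S(u)-J_S(\bar u)=\int_0^S\big[(\bar y-y_d,z\chi_o)+\nu(\bar u,v)\big]dt+\tfrac12D_S(u)^2 . \tag{2.3}
$$

This proves the boundedness in (iv). Under the additional hypothesis, (iii) shows that $z_k\chi_o$ and $v_k$, extended by zero beyond $S_k$, tend weakly to zero in $L^2(Q)$. The integral in (2.3) then tends to zero, and so does $D_{S_k}(u_k)$. ∎

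By (iii) and weak lower semicontinuity, (P) has a solution whenever a feasible control exists. We next make (H) explicit.

**Proposition 2.2.**

(a) If the cone generated by $K$ is dense in $L^2(\omega)$, then (H) holds for every $b$. This covers (1.2), and (1.3) with $\alpha<0<\beta$.

(b) If $b$ is stable, then (H) holds for every $K$.

(c) If all elements of $K$ are nonnegative, or all are nonpositive, then (H) holds if and only if $b$ is stable.

(d) If $b$ is independent of $t$, then (H) holds if and only if no Neumann eigenfunction $e$ of $-\Delta+b$ with eigenvalue $\le0$ satisfies $(e,w)\ge0$ for all $w\in K$.

*Proof.* Let $\psi$ be as in (H).

(a) Here $\psi=0$ on $\omega\times(0,\infty)$. If $\psi(t_1)\ne0$, then $\psi(t)\ne0$ for all $t\ge t_1$, by uniqueness for the terminal value problem. This contradicts Lemma A.2.

(b) By duality, homogeneous solutions $\chi$ of (1.9) with potential $b$ satisfy $\|\chi(s)\|\le M_be^{-\lambda_b(t-s)}\|\chi(t)\|$. Lemma A.1, with fixed terminal value, transfers this inequality to every $c\in\mathcal B(b)$. Apply it to $\psi$ and let $t\to\infty$.

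(c) Assume (H), with $K$ consisting of nonnegative functions. For nonnegative homogeneous solutions $\chi$, inequality (A.3) reads $\|\chi(s)\|\le\frac12\|\chi(s+\tau)\|$ for $s\ge T_0$. Comparison with the solution having terminal value $|\chi(s+\tau)|$ extends this to all homogeneous solutions. Iteration, (A.1), and duality give stability. The other sign is symmetric, and the converse is (b).

(d) Expansion in eigenfunctions gives $\psi(t)=\sum_j\psi_je^{\lambda_jt}e_j$. By boundedness, only the finitely many $\lambda_j\le0$ occur. If $\psi\ne0$ and $\lambda$ is the largest eigenvalue occurring, then $e^{-\lambda t}\psi(t)$ converges to an eigenfunction $e$ with $\sigma(e)=0$. Conversely, such an eigenfunction gives a solution $e^{\lambda t}e$ violating (H). ∎

Let $\bar u$ be feasible and put $\bar b=a+f_y(\bar y)$. An *adjoint state* for $\bar u$ is a function $\bar\varphi\in W(0,\infty)$ such that

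$$
-\partial_t\bar\varphi-\Delta\bar\varphi+\bar b\bar\varphi=(\bar y-y_d)\chi_o\ \text{ in }Q,\qquad\partial_n\bar\varphi=0, \tag{2.4}
$$

$$
(\bar\varphi(t)+\nu\bar u(t),w-\bar u(t))\ge0\quad\text{for all }w\in K\text{ and a.a. }t. \tag{2.5}
$$

The last condition means $\bar u(t)=P_K(-\bar\varphi(t)/\nu)$, where $P_K$ is the projection in $L^2(\Omega)$. By the time reversed form of (A.2), every adjoint state is bounded and satisfies $\|\bar\varphi(t)\|_\infty\to0$.

**Theorem 2.3.** Under (H), every local minimizer of (P) has an adjoint state.

*Proof.* Let $\bar u$ be optimal in the closed $L^2$ ball of radius $\rho$. By Lemma 2.1(iii), there is a minimizer $u_T$ of

$$
J_T(u)+\tfrac12\|u-\bar u\|^2_{(0,T)}
$$

among admissible controls with $\|u-\bar u\|_{(0,T)}\le\rho$. Extend $u_T$ by $\bar u$, and let $y_T$ be its state.

If $u$ is a weak limit of $u_T$ along a sequence $T\to\infty$, lower semicontinuity on each finite interval gives $J(u)+\frac12\|u-\bar u\|_Q^2\le J(\bar u)$. Hence $u=\bar u$. Lemma 2.1 now yields

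$$
D_T(u_T)\to0,\qquad\|y_T-\bar y\|_{L^\infty(Q_T)}\to0 .
$$

For large $T$ the additional ball constraint is inactive, and the usual finite horizon conditions hold [18, Chapter 5]. Namely, let $\varphi_T$ solve (1.9) with $c=c_T=a+f_y(y_T)$, $h=(y_T-y_d)\chi_o$, and $\varphi_T(T)=0$. With $r_T=\nu u_T+u_T-\bar u$ we have

$$
(\varphi_T(t)+r_T(t),w-u_T(t))\ge0\quad\text{for all }w\in K\text{ and a.a. }t<T .
$$

Taking the supremum over $w$ gives

$$
\sigma(\varphi_T(t))\le2R\|r_T(t)\|+\|u_T(t)\|\,\|\varphi_T(t)\| . \tag{2.6}
$$

Let $T_0,C_0,\delta$ be the constants of Lemmas A.4 and A.5. By the above convergences and Lemma 2.1(i), we can fix $s\ge T_0$ such that, for all large $T$,

$$
\|c_T-b\|_{L^\infty(\Omega\times(s,T))}\le\delta,\qquad C_0\|u_T\|_{(s,T)}\le\delta .
$$

Lemma A.5 bounds $|||\varphi_T|||_{(s,T)}$ independently of $T$, and (A.1) does the same on $(0,s)$. The zero extensions of $\varphi_T$ are therefore bounded in $W(0,\infty)$.

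Any weak limit $\bar\varphi$ satisfies (2.4). Since $u_T\to\bar u$ strongly, we can pass to the limit in the variational inequality integrated over any finite interval. Localization in time gives (2.5). ∎

**Theorem 2.4.** Suppose that $K\ne\{0\}$ and that (H) fails. Take $\omega_o=\Omega$, $y_0=0$, and $g=0$. Then there are a nonlinearity $\tilde f$ satisfying (1.4)–(1.6), with $a+\tilde f_y(\cdot,\cdot,0)\in\mathcal B(b)$, and a target $y_d\in L^2(Q)\cap L^\infty(0,\infty;L^2(\Omega))$ such that $\bar u=0$ is the unique global minimizer and has no adjoint state.

*Proof.* Let $c$ and $\psi$ violate (H). After a time shift, $\psi(t)\ne0$ for all $t\ge0$. By Lemma A.2, $\psi\ne0$ almost everywhere. Choose $\eta\in C_c^\infty(\mathbb R)$ equal to one on $[-1,1]$, and set

$$
\tilde f(x,t,y)=\eta(y)\big[(c(x,t)-a(x))y-\operatorname{sign}(\psi(x,t))\,y^2\big].
$$

This function satisfies (1.4)–(1.6), and $a+\tilde f_y(\cdot,\cdot,0)=c$. The state of $\bar u=0$ is $\bar y=0$.

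*Step I: zero is the unique minimizer for small targets.* If $J(u)\le J(0)$, then (2.3) gives $D_\infty(u)\le2\|y_d\|_Q$. For $\|y_d\|_Q$ small, (2.2) implies $|y_u|\le1$. Testing the state equation with $\psi$ then gives

$$
(y_u(T),\psi(T))=\int_0^T(u,\psi)\,dt+\int_{Q_T}|\psi|\,y_u^2\,dx\,dt .
$$

Both integrands are nonnegative, and the left side tends to zero as $T\to\infty$. Hence $y_u=0$ and $u=0$.

*Step II: the space $\mathcal N$ of solutions in $W(0,\infty)$ of (1.9) with $h=0$ is finite dimensional.* We use the classical evolution of volumes, cf. [16, Chapter V].

Let $X\subset\mathcal N$ have a basis $\chi_1,\dots,\chi_d$. The subspaces $\{\chi\in X:\chi(t)=0\}$ decrease with $t$ and have trivial intersection. Thus the Gram matrix $G(t)=((\chi_i(t),\chi_j(t)))_{i,j}$ is invertible for large $t$. Let $e_1(t),\dots,e_d(t)$ be an orthonormal basis of the span of the $\chi_i(t)$. For almost all large $t$,

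$$
\frac d{dt}\log\det G=2\sum_{i=1}^d\int_\Omega\big(|\nabla e_i|^2+ce_i^2\big)dx\ge2\Big(\sum_{i=1}^d\lambda_i-d\|c\|_{L^\infty(Q)}\Big),
$$

where $\lambda_1\le\lambda_2\le\dots$ are the Neumann eigenvalues of $-\Delta$. The right side is positive for large $d$, which is incompatible with $G(t)\to0$.

*Step III: choice of the target.* By Step II there are times $t_k\ge1$, with $t_{k+1}\ge t_k+2$, such that $\|\chi(t_k)\|=O(4^{-k})$ for each $\chi\in\mathcal N$.

Choose $w_0\in K\setminus\{0\}$ and a Neumann eigenfunction $e$ of $-\Delta$ with $(e,w_0)=1$. Take $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=1$, and put

$$
\phi(t)=\varepsilon\sum_k2^{-k}\zeta(t-t_k)\,e,\qquad y_d=-\partial_t\phi-\Delta\phi+c\phi .
$$

For small $\varepsilon>0$, Step I applies. An adjoint state would satisfy $\bar\varphi+\phi\in\mathcal N$, and therefore

$$
(\bar\varphi(t_k),w_0)=-\varepsilon2^{-k}+O(4^{-k})<0
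$$

for large $k$. But (2.5) and continuity require $(\bar\varphi(t),w_0)\ge0$ for all $t$. ∎

Thus, for $K\neq\{0\}$, (H) holds **if and only if** all local minimizers have adjoint states in all problems whose potential $\tilde b$ satisfies $\mathcal B(\tilde b)\subset\mathcal B(b)$. This characterizes a class of problems: an individual minimizer may have an adjoint state when (H) fails. If $b$ is independent of time, the counterexample has the potential $b$ itself.

## 3 Second order optimality conditions

Throughout this section $\bar u$ is feasible, $\bar\varphi$ is an adjoint state for it, and $\bar d=\bar\varphi\chi_\omega+\nu\bar u$. Without stability, a linearized state need not be square integrable. We therefore work with

$$
Z=\{(z,v)\in W(0,\infty)\times L^2(0,\infty;L^2(\omega)):\ z\text{ solves (1.8) with }c=\bar b,\ h=v,\ z(0)=0\}.
$$

Define

$$
q(z)=\int_Q\big[\chi_o-\bar\varphi f_{yy}(\bar y)\big]z^2\,dx\,dt,\qquad\Lambda(v)=\int_0^\infty\big[\nu\|v\|^2+2(\bar d,v)\big]dt . \tag{3.1}
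$$

Let $J_S(u)<\infty$, and replace $z=y_u-\bar y$ and $v=u-\bar u$ by zero for $t>S$. Testing (2.4) with $z$ gives

$$
\int_0^S(\bar y-y_d,z\chi_o)\,dt+(\bar\varphi(S),z(S))=\int_0^S\big(\bar\varphi,\,v-f(y_u)+f(\bar y)+f_y(\bar y)z\big)dt .
$$

With (2.3), Taylor's formula, (1.6), and (2.2), this yields

$$
2\big[J_S(u)-J_S(\bar u)+(\bar\varphi(S),z(S))\big]=q(z)+\Lambda(v)+o\big(D_S(u)^2\big) \tag{3.2}
$$

as $D_S(u)\to0$, uniformly in $S\le\infty$.

We say that $(\rho_k,v_k)$ *approximates* $v$ if $0<\rho_k\to0$, $v_k\rightharpoonup v$ in $L^2(Q)$, and $\bar u+\rho_kv_k\in\mathcal U_{ad}$. With $\inf\emptyset=\infty$, set

$$
\Theta(v)=\inf\Big\{\liminf_{k\to\infty}\rho_k^{-2}\Lambda(\rho_kv_k):(\rho_k,v_k)\text{ approximates }v\Big\}. \tag{3.3}
$$

This functional is computed for balls and boxes in Section 3.2. The second order sufficient condition is

$$
q(z)+\Theta(v)>0\quad\text{for all }(z,v)\in Z\setminus\{0\}. \tag{3.4}
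$$

### 3.1 General constraints

For later use we allow, in place of $\Lambda$, any functional $\Lambda_0$ on $\mathcal U_{ad}-\bar u$ such that

$$
\Lambda_0\ge\nu\|\cdot\|_Q^2,\qquad\liminf_{k\to\infty}\rho_k^{-2}\Lambda_0(\rho_kv_k)\ge\Theta(v)\ \text{ whenever }(\rho_k,v_k)\text{ approximates }v. \tag{3.5}
$$

By (2.5), $\Lambda$ itself has these properties.

**Lemma 3.1.** Assume (3.4) and (3.5). There are $\kappa,\varepsilon,S_0>0$ such that, if $S_0\le S\le\infty$ and $D_S(u)\le\varepsilon$, the differences $z,v$ truncated at $S$ satisfy

$$
q(z)+\Lambda_0(v)\ge\kappa D_S(u)^2 . \tag{3.6}
$$

*Proof.* Otherwise there are $S_k\to\infty$ and $u_k$ with $0<\rho_k=D_{S_k}(u_k)\to0$ such that the truncated differences, divided by $\rho_k$, satisfy

$$
\|z_k\chi_o\|_Q^2+\nu\|v_k\|_Q^2=1,\qquad q(z_k)+\rho_k^{-2}\Lambda_0(\rho_kv_k)<1/k .
$$

By (2.2), a subsequence of $(z_k,v_k)$ converges weakly in $L^2(Q)^2$ to some $(z,v)$, and the potentials (2.1) converge uniformly to $\bar b$ on every $Q_T$. Lemma A.1 shows that $z_k\to z$ in every $L^2(Q_T)$ and that $z$ solves the linearized equation. Lemma A.3 gives $(z,v)\in Z$.

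Since $\|\bar\varphi(t)\|_\infty\to0$, we have

$$
\int_Q\bar\varphi f_{yy}(\bar y)z_k^2\,dx\,dt\to\int_Q\bar\varphi f_{yy}(\bar y)z^2\,dx\,dt .
$$

Hence $q(z)+\Theta(v)\le0$, and (3.4) forces $(z,v)=0$. The last integrals then tend to zero, so $q(z_k)+\rho_k^{-2}\Lambda_0(\rho_kv_k)\ge1-o(1)$. This is a contradiction. ∎

**Theorem 3.2.** If (3.4) holds, there are $\kappa,\varepsilon>0$ and $T<\infty$ such that

$$
J(u)\ge J(\bar u)+\frac\kappa2\big(\|u-\bar u\|_Q^2+\|y_u-\bar y\|^2_{W(0,\infty)}\big) \tag{3.7}
$$

for all feasible $u$ with $\|y_u-\bar y\|_{(0,T)}\le\varepsilon$. In particular, (3.7) holds for all feasible controls in an $L^2$ neighborhood of $\bar u$.

*Proof.* By (2.2), failure of the assertion gives feasible $u_k$ with

$$
\|y_{u_k}-\bar y\|_{(0,k)}\le1/k,\qquad J(u_k)-J(\bar u)<D_\infty(u_k)^2/k .
$$

By Lemma 2.1(iv), $u_k$ is bounded. Every weak limit point has the state $\bar y$ and therefore equals $\bar u$. Thus $D_\infty(u_k)\to0$, again by Lemma 2.1(iv). Now (3.2) and (3.6), with $S=\infty$ and $\Lambda_0=\Lambda$, give a contradiction. The last statement follows from (A.1). ∎

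Theorem 3.2 does not use (H). For the necessary condition we must construct feasible perturbations. Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the closed linear span of $K$, and consider the property

$$
\text{there is }\vartheta>0\text{ such that }\Pi\xi\in K\text{ whenever }\|\xi\|_\infty\le\vartheta. \tag{3.8}
$$

It holds for balls, for boxes with $\alpha<0<\beta$, and for finite dimensional sets with $0$ in their relative interior.

Under (3.8), $\Pi(-2\bar\varphi(t)/\nu)\in K$ for large $t$. Hence, for almost all large $t$,

$$
\bar u(t)=-\Pi\bar\varphi(t)/\nu,\qquad2\bar u(t)\in K,\qquad(\bar d(t),w)=0\ \text{ for all }w\in K. \tag{3.9}
$$

We use the following hypothesis.

> **(H′)** Either $b$ is stable, or (H) and (3.8) hold.

By Proposition 2.2, (H′) implies (H), and the two are equivalent for (1.2) and (1.3). When $b$ is stable we take $C_0=0$ in Lemma A.4.

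Under (H′) the adjoint state is unique. Indeed, the difference $\chi$ of two adjoint states solves (1.9) with $c=\bar b$, $h=0$, and $C_0\sigma(\chi(t))=0$ for large $t$. Lemma A.5 gives $\chi(t)=0$ for large $t$, and hence for all $t$.

**Lemma 3.3.** Under (H′) there are $T_1,\varepsilon_1,C>0$ with the following property. Let $T\ge T_1$, and let $u$ be admissible on $(0,T)$ with $\|z(T)\|_\infty\le\varepsilon_1$. Then $u$ has a feasible extension satisfying

$$
\|z\|_{(T,\infty)}+\|v\|_{(T,\infty)}\le C\|z(T)\|,\qquad(\bar d(t),v(t))=0\ \text{ for a.a. }t>T .
$$

*Proof.* Take $T_1\ge T_0$ so large that, if $C_0>0$, (3.9) holds beyond $T_1$. Put $t_j=T+j\tau$ and $I_j=(t_j,t_{j+1})$.

Given $\xi_j=z(t_j)$, let $w_j$ be the function provided by Lemma A.6, and set $v=C_0\|\xi_j\|w_j$ on $I_j$. If $C_0=0$, then $u=\bar u$ on $I_j$. Otherwise

$$
u=\tfrac12(2\bar u)+\tfrac12\big(2C_0\|\xi_j\|w_j\big)
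$$

takes values in $K$ as long as $C_0\|\xi_j\|\le\frac12$. In both cases $(\bar d,v)=0$.

For such a step, (A.1) and (A.2) give

$$
|||z|||_{I_j}+\|\xi_{j+1}\|_\infty\le C_1\|\xi_j\|,\qquad\|z\|_{L^\infty(\Omega\times I_j)}\le C_1\|\xi_j\|_\infty .
$$

The potential (2.1) satisfies $|c-b|\le C(|\bar y|+|z|)$. The difference between $z$ and the solution in Lemma A.6 solves (1.8) with potential $b$, right side $(b-c)z$, and zero initial value. Therefore

$$
\|\xi_{j+1}\|\le\Big[\tfrac12+C_2\big(\|\bar y\|_{L^\infty(\Omega\times(T_1,\infty))}+\|\xi_j\|_\infty\big)\Big]\|\xi_j\| .
$$

The constants $C_1,C_2$ are independent of $j$, $T$, and $T_1$.

Enlarge $T_1$ and choose $\eta>0$ so that $\|\xi_j\|_\infty\le\eta$ implies that $C_0\|\xi_j\|\le\frac12$ and that the bracket is at most $\frac34$. Set $\varepsilon_1=\eta/\max\{1,C_1|\Omega|^{1/2}\}$. By induction, $\|\xi_j\|_\infty\le\eta$ and $\|\xi_j\|\le(3/4)^j\|\xi_0\|$ for all $j$. Summation completes the proof. ∎

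The same construction with $\bar u=\bar y=0$ needs only (H). It shows that, under (H), feasible controls exist when $g=0$ and $\|y_0\|_\infty$ is small.

**Theorem 3.4.** Assume (H′). Let $\kappa\ge0$, and suppose that $J(u)\ge J(\bar u)+\frac\kappa2\|u-\bar u\|_Q^2$ for all admissible $u$ in an $L^2$ neighborhood of $\bar u$. Then

$$
q(z)+\Theta(v)\ge\kappa\|v\|_Q^2\quad\text{for all }(z,v)\in Z .
$$

In particular, $q+\Theta\ge0$ on $Z$ at a local minimizer, and quadratic growth is equivalent to (3.4).

*Proof.* Let $(z,v)\in Z$, let $(\rho_k,v_k)$ approximate $v$, and fix $T\ge T_1$. On $(0,T)$ set $u_k=\bar u+\rho_kv_k$ and $z_k=(y_{u_k}-\bar y)/\rho_k$.

By (A.1), $D_T(u_k)=O(\rho_k)$, so $y_{u_k}\to\bar y$ uniformly on $Q_T$. Lemma A.1 gives $z_k\to z$ in $L^2(Q_T)$ and $z_k(T)\to z(T)$ in $L^2(\Omega)$. For large $k$, extend $u_k$ by Lemma 3.3. Then $D_\infty(u_k)=O(\rho_k)$.

The integrand of $\Lambda(\rho_kv_k)$ is nonnegative. Thus the growth hypothesis, (3.2), and Lemma 3.3 imply

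$$
\kappa\|v_k\|^2_{(0,T)}\le q(z_k\chi_{(0,T)})+\rho_k^{-2}\Lambda(\rho_kv_k)+C\|z_k(T)\|^2+o(1),
$$

with $C$ independent of $T$. Take the lower limit in $k$, then let $T\to\infty$, and finally take the infimum over approximating sequences. The stated equivalence follows with Theorem 3.2. ∎

### 3.2 The ball and the box

**Case I: $K$ is given by (1.2).** Call $v$ *tangent* if $(\bar u(t),v(t))\le0$ for almost all $t$ with $\|\bar u(t)\|=\gamma$. Put $\bar\mu(t)=\|\bar d(t)\|/\gamma$, a bounded function. By (2.5), $\bar d=-\bar\mu\bar u$, and $\|\bar u(t)\|=\gamma$ wherever $\bar\mu(t)>0$.

**Case II: $K$ is given by (1.3).** Call $v$ *tangent* if $v\ge0$ a.e. on $\{\bar u=\alpha\}$ and $v\le0$ a.e. on $\{\bar u=\beta\}$. Put $\bar\mu=0$.

In both cases

$$
(\bar d(t),w-\bar u(t))\ge\tfrac12\bar\mu(t)\|w-\bar u(t)\|^2\quad\text{for all }w\in K. \tag{3.10}
$$

In Case I equality holds if $\|w\|=\gamma$ or $\bar\mu(t)=0$.

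The critical cone $C_{\bar u}$ consists of the tangent $v\in L^2(0,\infty;L^2(\omega))$ with $\int_0^\infty(\bar d,v)\,dt=0$. For such $v$, the sign conditions give $(\bar d(t),v(t))=0$ a.e. in Case I, and $\bar dv=0$ a.e. in Case II.

**Lemma 3.5.** In both cases $\Theta(v)=\int_0^\infty(\nu+\bar\mu)\|v\|^2dt$ for $v\in C_{\bar u}$, and $\Theta(v)=\infty$ otherwise. Moreover, (3.5) holds for

$$
\Lambda_0(v)=\int_0^\infty\big[(\nu+\tfrac12\bar\mu)\|v\|^2+(\bar d,v)\big]dt .
$$

*Proof.* By (3.10), on $\mathcal U_{ad}-\bar u$ we have

$$
\Lambda(v)\ge\Lambda_0(v)\ge\int_0^\infty(\nu+\bar\mu)\|v\|^2dt .
$$

Let $(\rho_k,v_k)$ approximate $v$, with $\liminf\rho_k^{-2}\Lambda_0(\rho_kv_k)<\infty$. The tangent directions form a closed convex cone, so $v$ is tangent. Along a subsequence $0\le\int_0^\infty(\bar d,v_k)\,dt=O(\rho_k)$, so $v\in C_{\bar u}$. By weak lower semicontinuity, the lower limit is at least $\int_0^\infty(\nu+\bar\mu)\|v\|^2dt$.

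Conversely, let $v\in C_{\bar u}$ and put $v_\rho=[P_K(\bar u+\rho v)-\bar u]/\rho$. Then $\|v_\rho(t)\|\le\|v(t)\|$. Tangency gives

$$
\|v_\rho(t)-v(t)\|=\rho^{-1}\operatorname{dist}(\bar u(t)+\rho v(t),K)\to0 .
$$

Thus $v_\rho\to v$ in $L^2(Q)$.

In Case II, $\bar dv_\rho=0$. In Case I, $\bar\mu(t)>0$ implies $v(t)\perp\bar u(t)$, and so $\|\bar u(t)+\rho v_\rho(t)\|=\gamma$. In both cases, therefore,

$$
\rho^{-2}\Lambda(\rho v_\rho)=\int_0^\infty(\nu+\bar\mu)\|v_\rho\|^2dt .
$$

Letting $\rho\to0$ proves the formula for $\Theta$, and with it (3.5). ∎

Combining the preceding results gives the following statement.

**Corollary 3.6.** Let $K$ be a ball (1.2) or a box (1.3). If $\alpha=0$ or $\beta=0$, assume that $b$ is stable. In the other cases make no further assumption. Then every local minimizer has a unique adjoint state, and

$$
\int_Q\big[\chi_o-\bar\varphi f_{yy}(\bar y)\big]z^2\,dx\,dt+\int_0^\infty(\nu+\bar\mu)\|v\|^2dt\ge0\quad\text{for all }(z,v)\in Z\text{ with }v\in C_{\bar u}.
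$$

A feasible control with an adjoint state has the quadratic growth property (3.7) if and only if this inequality is strict whenever $v\ne0$.

Under (1.7), every $v$ has a linearized state in $W(0,\infty)$ [6, Theorem A.3]. The corollary therefore contains Theorems 3.5–3.8 of [6].

## 4 Finite horizon approximation

Let $(\mathrm P_T)$ be the problem of minimizing $J_T$ over the admissible controls on $(0,T)$. We call $u_T$, with state $y_T$, *stationary* if it satisfies the analogues of (2.4) and (2.5) on $(0,T)$ with an adjoint state $\varphi_T$ such that $\varphi_T(T)=0$. Local minimizers of $(\mathrm P_T)$ are stationary.

**Theorem 4.1.** Let $K$ be given by (1.2) or (1.3), and assume (H). Let $\bar u$ be feasible, with an adjoint state $\bar\varphi$ for which (3.4) holds. There are $\varepsilon,T^*,\lambda,C>0$ such that, for $T\ge T^*$, problem $(\mathrm P_T)$ has a local minimizer with $D_T\le\varepsilon$. Moreover, every stationary $u_T$ with $D_T(u_T)\le\varepsilon$ satisfies

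$$
\|u_T(t)-\bar u(t)\|+\|y_T(t)-\bar y(t)\|+\|\varphi_T(t)-\bar\varphi(t)\|\le Ce^{-\lambda(T-t)}\|\bar\varphi(T)\| \tag{4.1}
$$

for almost all $t\in(0,T)$, as well as

$$
\|u_T-\bar u\|_{(0,T)}+\|y_T-\bar y\|_{W(0,T)}\le C\|\bar\varphi(T)\|, \tag{4.2}
$$

$$
\|\bar\varphi(T)\|+\|\bar u\|_{(T,\infty)}\le C\big(\min\{\|\bar y(T)\|,\|y_T(T)\|\}+\|g\|_{(T,\infty)}+\|y_d\|_{(T,\infty)}\big). \tag{4.3}
$$

*Proof.* For small $\varepsilon$, minimize $J_T$ over the admissible controls with $D_T\le\varepsilon$. This set is weakly compact and contains $\bar u$. By (3.2), (3.6), and (2.2), a minimizer satisfies

$$
\tfrac\kappa4D_T^2\le(\bar\varphi(T),z(T))\le C\|\bar\varphi(T)\|D_T .
$$

Hence $D_T<\varepsilon$ for large $T$. Since $D_T$ is continuous in $L^2$, we obtain a local minimizer of $(\mathrm P_T)$.

Now let $u_T$ be stationary with $D_T(u_T)\le\varepsilon$. Write $v=u_T-\bar u$, $z=y_T-\bar y$, $\psi=\varphi_T-\bar\varphi$, and $D_S=D_S(u_T)$. The constants below do not depend on $S$, $T$, or small $\varepsilon$.

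*Step I: estimate of $\psi$.* The function $\psi$ solves (1.9) with

$$
c=a+f_y(y_T),\qquad h=z\chi_o-[f_y(y_T)-f_y(\bar y)]\bar\varphi,
$$

and $\|h\|_{(0,S)}\le CD_S$. Fix $s\ge T_0$ large and $\varepsilon$ small, so that $|c-b|\le\delta$ on $\Omega\times(s,T)$ and $2C_0\|v\|_{(0,T)}\le\delta$.

If $C_0>0$, we also arrange that (3.9) holds beyond $s$. There $\bar d=0$, and $\bar u+w/2\in K$ for all $w\in K$. Stationarity gives $(\psi+\nu v,w/2-v)\ge0$, whence

$$
\sigma(\psi(t))\le\nu R\|v(t)\|+2\|v(t)\|\,\|\psi(t)\| .
$$

Lemma A.5 thus applies, trivially so if $C_0=0$. With (A.1) it gives

$$
|||\psi|||_{(0,S)}\le C(\|\psi(S)\|+D_S)\qquad\text{for }s<S\le T. \tag{4.4}
$$

In particular, $m:=\sup_{t\le T}\|\psi(t)\|\le C(\|\bar\varphi(T)\|+\varepsilon)$ is as small as we wish.

*Step II: estimate at intermediate horizons.* The equations for $z$ and $\psi$ give

$$
\frac d{dt}(\psi,z)=(\psi,v)-\|z\chi_o\|^2+\big([f_y(y_T)-f_y(\bar y)]\bar\varphi,z\big)+\big(f_y(y_T)z-f(y_T)+f(\bar y),\psi\big).
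$$

The last term is bounded in modulus by $Cm\|z\|^2_{L^4(\Omega)}$. By $H^1(\Omega)\subset L^4(\Omega)$ and (2.2), its integral over $(0,S)$ is bounded by $CmD_S^2$.

Let $d_T=\varphi_T\chi_\omega+\nu u_T$, and define $\mu_T$ in the same way as $\bar\mu$. The projection formula gives $\|v(t)\|\le\|\psi(t)\|/\nu$, so $|\mu_T-\bar\mu|\le Cm$. The analogue of (3.10) for $u_T$ yields

$$
-(\psi,v)=\nu\|v\|^2+(\bar d,v)-(d_T,v)\ge(\nu+\tfrac12\bar\mu-Cm)\|v\|^2+(\bar d,v).
$$

Integrate over $(0,S)$ and truncate $z,v$ at $S$. With $\Lambda_0$ from Lemma 3.5,

$$
-(\psi(S),z(S))\ge q(z)+\Lambda_0(v)-CmD_S^2-o(D_S^2).
$$

Fix $S_1>\max\{s,S_0\}$, and then take $\varepsilon$ small and $T^*\ge S_1+1$ large. Lemma 3.1 implies

$$
\tfrac\kappa2D_S^2\le-(\psi(S),z(S))\le C\|\psi(S)\|D_S\qquad\text{for }S_1\le S\le T. \tag{4.5}
$$

With (2.2) and (4.4) we obtain

$$
D_S+|||z|||_{(0,S)}+|||\psi|||_{(0,S)}\le C_3\|\psi(S)\|\qquad\text{for }S_1\le S\le T. \tag{4.6}
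$$

The choice $S=T$ proves (4.2).

*Step III: exponential decay.* Put $E(S)=\|\psi\|^2_{(0,S)}$. By (4.6), $E\le C_3^2E'$ on $[S_1,T]$. Hence

$$
E(S)\le C_3^2e^{-2\lambda(T-S)}\|\bar\varphi(T)\|^2,\qquad\lambda=1/(2C_3^2).
$$

For $t\le T-1$, put $t'=\max\{t,S_1\}$ and choose $S\in[t',t'+1]$ with $\|\psi(S)\|^2\le E(t'+1)$. For $t>T-1$, choose $S=T$. Then (4.6) and $\|v(t)\|\le\|\psi(t)\|/\nu$ prove (4.1).

*Step IV: the tail.* Let $I=(T,\infty)$ and $X^2=\|\bar y\chi_o\|_I^2+\nu\|\bar u\|_I^2$. Denote the expression in parentheses in (4.3) by $e_T$.

Inequality (2.6) holds for $(\bar\varphi,\bar u)$ with $\nu\bar u$ in place of $r_T$. For large $T$, Lemma A.5 therefore gives

$$
|||\bar\varphi|||_I\le C(X+e_T).
$$

By (4.6), $\|\bar y(T)\|\le e_T+C\|\bar\varphi(T)\|$. Lemma A.3 then gives $\|\bar y\|_I\le C(X+e_T)$.

Test (2.4) with $\bar y$ on $I$, and use $-(\bar\varphi,\bar u)\ge\nu\|\bar u\|^2$, which is (2.5) with $w=0$. This yields

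$$
X^2\le(\bar\varphi(T),\bar y(T))+\int_I\big[(\bar\varphi,g)+(y_d,\bar y\chi_o)\big]dt+C\|\bar\varphi\|_{L^\infty(\Omega\times I)}\|\bar y\|_I^2 .
$$

By (4.5) with $S=T$, we have $(\bar\varphi(T),\bar y(T))\le(\bar\varphi(T),y_T(T))$. The first term on the right is thus at most $\|\bar\varphi(T)\|e_T$. Consequently

$$
X^2\le Ce_T(X+e_T)+o(1)(X+e_T)^2\qquad\text{as }T\to\infty .
$$

For large $T$ this gives $X\le Ce_T$, and (4.3) follows. ∎

The factor $\|\bar\varphi(T)\|$ in (4.1) is optimal, because it equals the error of the adjoint state at $t=T$. Together, (4.2) and (4.3) give the control estimate of [6, Theorem 4.4] without monotonicity of $f$. The states are compared only on $(0,T)$, since for an unstable equation the zero extension of $u_T$ need not be feasible.

## 5 Appendix

Let $z$ solve (1.8) on an interval $I=(s,t)$ of length at most $\ell$. If $|c|\le L$, the energy estimate gives

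$$
|||z|||_I\le C(\|z(s)\|+\|h\|_I). \tag{A.1}
$$

If $c$ is bounded and $c\ge-L$, then

$$
\|z(t)\|_\infty\le C\Big(\min\big\{\|z(s)\|_\infty,\,(t-s)^{-n/4}\|z(s)\|\big\}+\|h\|_{L^p(I;L^2(\Omega))}\Big). \tag{A.2}
$$

Both constants depend only on $L,\ell,p$, and $\Omega$.

To obtain (A.2), compare $|z|$ with the solution having potential $-L$ and data $|z(s)|$, $|h|$. Then use Duhamel's formula and the bound $\|e^{r\Delta}\|_{L^2\to L^\infty}\le Cr^{-n/4}$, $0<r\le\ell$, for the Neumann semigroup on a bounded Lipschitz domain [9, Section 2.4]. Hölder's inequality applies because $\frac n4\cdot\frac p{p-1}<1$.

All statements about (1.8) are also used, after time reversal, for (1.9), and conversely.

**Lemma A.1.** Let $z_k$ solve (1.8) on $(0,T)$ with data $c_k,h_k$. Suppose that $c_k\overset*\rightharpoonup c$ in $L^\infty(Q_T)$, $h_k\rightharpoonup h$ in $L^2(Q_T)$, and $z_k(0)\rightharpoonup\xi$ in $L^2(\Omega)$. Let $z$ be the solution with data $c,h,\xi$. Then $z_k\to z$ in $L^2(Q_T)$, and $z_k(t)\to z(t)$ in $L^2(\Omega)$ for every $t\in(0,T]$.

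*Proof.* The sequence is bounded in $W(0,T)$, which is compactly embedded in $L^2(Q_T)$. We can therefore pass to the limit in $c_kz_k$ along subsequences. Uniqueness gives $z_k\rightharpoonup z$ in $W(0,T)$.

Since $h_k-c_kz_k$ is bounded in $L^2(Q_T)$, the smoothing property of the heat equation bounds $z_k(t)$ in $H^1(\Omega)$ for each $t>0$. Hence the weak convergence of $z_k(t)$ in $L^2(\Omega)$ is strong. ∎

We use the following theorem of Escauriaza and Fernández [11]; see also [1]. If a solution of $|\partial_t\psi+\Delta\psi|\le L|\psi|$ in $\Omega\times I$ vanishes to infinite order at an interior point $(x_0,t_0)$, then $\psi(\cdot,t_0)=0$ in the connected set $\Omega$. The next lemma combines this with a density argument known from the elliptic case [10].

**Lemma A.2.** Let $\psi$ solve (1.9) with $h=0$ on an open interval $I$. If $\psi(t)\ne0$ in $L^2(\Omega)$ for every $t\in I$, then $\psi\ne0$ almost everywhere in $\Omega\times I$.

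*Proof.* By interior regularity, $\psi$ is continuous. Suppose its zero set $N$ has positive measure. Choose a density point $(x_0,t_0)$ of $N$ with respect to the cylinders $P_r=B_r(x_0)\times(t_0-r^2,t_0+r^2)$. For small $r$, the interior $L^2$–$L^\infty$ estimate gives

$$
\sup_{P_r}|\psi|\le C\Big(\frac1{|P_{2r}|}\int_{P_{2r}}\psi^2\Big)^{1/2}\le C\Big(\frac{|P_{2r}\setminus N|}{|P_{2r}|}\Big)^{1/2}\sup_{P_{2r}}|\psi| .
$$

The factor on the right tends to zero. By iteration, $\sup_{P_r}|\psi|=O(r^k)$ for every $k$. Hence $\psi(t_0)=0$, a contradiction. ∎

**Lemma A.3.** For every $L$ there is $C$ such that all solutions of (1.8) with $|c|\le L$ on $I=(s,S)$, $0\le s<S\le\infty$, satisfy

$$
|||z|||_I\le C\big(\|z(s)\|+\|h\|_I+\|z\chi_o\|_I\big).
$$

*Proof.* We first claim that, uniformly for $|c|\le L$,

$$
\|z(1)\|\le\tfrac12\|z(0)\|+C\big(\|h\|_{(0,1)}+\|z\chi_o\|_{(0,1)}\big).
$$

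Otherwise there are solutions with $\|z_k(1)\|=1$, $\|z_k(0)\|\le2$, $h_k\to0$, and $z_k\chi_o\to0$. Lemma A.1 gives a homogeneous limit solution with $z\chi_o=0$ and $\|z(1)\|=1$. Then $z(t)\ne0$ for $0<t<1$, contradicting Lemma A.2.

Let $S<\infty$. Apply the claim on each $I_j=(s+j,s+j+1)\subset I$, and put $e_j=\|h\|_{I_j}+\|z\chi_o\|_{I_j}$. Taking $\ell^2$ norms and absorbing the term with factor $\frac12$, we get

$$
\Big(\sum_{s+j\le S}\|z(s+j)\|^2\Big)^{1/2}\le2\|z(s)\|+2C\Big(\sum_je_j^2\Big)^{1/2}.
$$

Now apply (A.1) on each $I_j$ and on the remaining part of $I$, and sum the squares. The case $S=\infty$ follows by passing to the limit. ∎

**Lemma A.4.** Under (H) there are $\tau>0$ and $T_0,C_0\ge0$ such that, for $s\ge T_0$, every solution of (1.9) on $(s,s+\tau)$ with $c=b$ and $h=0$ satisfies

$$
\|\psi(s)\|\le\tfrac12\|\psi(s+\tau)\|+C_0\int_s^{s+\tau}\sigma(\psi(t))\,dt . \tag{A.3}
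$$

If $b$ is stable, one can take $C_0=0$.

*Proof.* The last statement follows by duality, with $\tau$ large. If the first fails, there are $s_k\ge k$ and solutions $\psi_k$ with

$$
1=\|\psi_k(s_k)\|>\tfrac12\|\psi_k(s_k+k^2)\|+k\int_{s_k}^{s_k+k^2}\sigma(\psi_k)\,dt .
$$

Let $r_k$ maximize $e^{-(t-s_k)/k}\|\psi_k(t)\|$ over $[s_k,s_k+k^2]$. Put $m_k=\|\psi_k(r_k)\|\ge1$, $\ell_k=s_k+k^2-r_k$, and $L=\|b\|_{L^\infty(Q)}$. Maximality and the energy inequality give

$$
e^{k-\ell_k/k}\le m_k\le2e^{L\ell_k},
$$

so $\ell_k\to\infty$. The functions $\chi_k(t)=\psi_k(r_k+t)/m_k$ satisfy

$$
\|\chi_k(0)\|=1,\qquad\|\chi_k(t)\|\le e^{t/k}\ \text{ on }[0,\ell_k],\qquad\int_0^{\ell_k}\sigma(\chi_k)\,dt\le\frac1k .
$$

Along a subsequence, $b(\cdot,\cdot+r_k)\overset*\rightharpoonup c\in\mathcal B(b)$. By Lemma A.1 and a diagonal argument, we may also assume $\chi_k(t)\to\chi(t)$ in $L^2(\Omega)$ for all $t\ge0$, where $\chi$ solves (1.9) with potential $c$ and $h=0$. Then $\|\chi(0)\|=1$, $\|\chi(t)\|\le1$, and $\sigma(\chi(t))=0$ for all $t$. This contradicts (H). ∎

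**Lemma A.5.** Under (H) there are $\delta,C>0$ with the following property. Let $I=(s,S)$ with $T_0\le s<S\le\infty$, and let $\psi\in W(I)$ solve (1.9). Suppose that

$$
\|c-b\|_{L^\infty(\Omega\times I)}\le\delta,\qquad C_0\sigma(\psi(t))\le r(t)+m(t)\|\psi(t)\|\ \text{ a.e. in }I,\qquad\|m\|_{L^2(I)}\le\delta .
$$

Then

$$
|||\psi|||_I\le C\big(\|\psi(S)\|+\|h\|_I+\|r\|_{L^2(I)}\big).
$$

*Proof.* It suffices to treat finite $S$. First let $c=b$. On $I'=(t,t+\tau)\subset I$, apply (A.3) to the homogeneous solution with terminal value $\psi(t+\tau)$. Estimate its difference from $\psi$ by (A.1). Since $\sigma$ is Lipschitz,

$$
\|\psi(t)\|\le\tfrac12\|\psi(t+\tau)\|+C\big(\|h\|_{I'}+C_0\|\sigma(\psi)\|_{L^2(I')}\big).
$$

Summation as in Lemma A.3, now over the points $S-j\tau$, gives

$$
|||\psi|||_I\le C'\big(\|\psi(S)\|+\|h\|_I+C_0\|\sigma(\psi)\|_{L^2(I)}\big).
$$

For general $c$, replace $h$ by $h+(b-c)\psi$. This term and the term containing $m$ together contribute at most $2C'\delta\,|||\psi|||_I$. They are absorbed if $\delta=1/(4C')$. ∎

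**Lemma A.6.** Assume (H), and let $s\ge T_0$ and $\xi\in L^2(\Omega)$. There is a measurable $w:(s,s+\tau)\to K$ such that the solution of (1.8) with $c=b$, $h=C_0\|\xi\|w$, and $z(s)=\xi$ satisfies $\|z(s+\tau)\|\le\frac12\|\xi\|$.

*Proof.* We may assume $\|\xi\|=1$. The attainable values $z(s+\tau)$ form a convex weakly compact set. Let $\eta$ be its element of least norm, and let $\psi$ solve (1.9) with $c=b$, $h=0$, and $\psi(s+\tau)=\eta$. For every $w$,

$$
\|\eta\|^2\le(\eta,z(s+\tau))=(\psi(s),\xi)+C_0\int_s^{s+\tau}(\psi,w)\,dt .
$$

Since $\psi$ is continuous with values in $L^2(\Omega)$, step functions $w$ show that the infimum of the integral is $-\int_s^{s+\tau}\sigma(\psi)\,dt$. Hence (A.3) gives $\|\eta\|^2\le\frac12\|\eta\|$. ∎

## References

[1] G. Alessandrini and S. Vessella, Remark on the strong unique continuation property for parabolic operators, *Proc. Amer. Math. Soc.* 132 (2004), 499–501.

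[2] M. Badra and T. Takahashi, On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems, *ESAIM Control Optim. Calc. Var.* 20 (2014), 924–956.

[3] R. F. Brammer, Controllability in linear autonomous systems with positive controllers, *SIAM J. Control* 10 (1972), 339–353.

[4] E. Casas and N. Jork, Second-order conditions for infinite-horizon semilinear parabolic control problems without Tikhonov regularization, arXiv:2603.18745.

[5] E. Casas and K. Kunisch, Infinite horizon optimal control problems for a class of semilinear parabolic equations, *SIAM J. Control Optim.* 60 (2022), 2070–2094.

[6] E. Casas and K. Kunisch, Infinite horizon optimal control for a general class of semilinear parabolic equations, *Appl. Math. Optim.* 88 (2023). Theorem numbers refer to the preprint version.

[7] E. Casas and K. Kunisch, Optimality conditions for infinite horizon control problems under detectability and stabilizability assumptions, preprint, University of Graz.

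[8] C. Christof and G. Wachsmuth, No-gap second-order conditions via a directional curvature functional, *SIAM J. Optim.* 28 (2018), 2097–2130.

[9] E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press, 1989.

[10] D. G. de Figueiredo and J.-P. Gossez, Strict monotonicity of eigenvalues and unique continuation, *Comm. Partial Differential Equations* 17 (1992), 339–346.

[11] L. Escauriaza and F. J. Fernández, Unique continuation for parabolic operators, *Ark. Mat.* 41 (2003), 35–60.

[12] L. Grüne, M. Schaller, and A. Schiela, Abstract nonlinear sensitivity and turnpike analysis and an application to semilinear parabolic PDEs, arXiv:2008.13001.

[13] H. Khanh, Regularity of Lagrange multipliers and second-order optimality conditions for infinite-horizon parabolic optimal control problems with mixed pointwise constraints, arXiv:2612.34185.

[14] K. Kunisch and B. Priyasad, Differentiability of the value function of semilinear parabolic infinite time horizon optimal control problems on $L^2(\Omega)$ under control constraints, arXiv:2108.12888.

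[15] G. R. Sell, Nonautonomous differential equations and topological dynamics II. Limiting equations, *Trans. Amer. Math. Soc.* 127 (1967), 263–283.

[16] R. Temam, *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd ed., Springer, 1997.

[17] E. Trélat, G. Wang, and Y. Xu, Characterization by observability inequalities of controllability and stabilization properties, *Pure Appl. Anal.* 2 (2020), 93–122.

[18] F. Tröltzsch, *Optimal Control of Partial Differential Equations*, American Mathematical Society, 2010.

[19] B. Vexler, Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations, arXiv:2611.36641.

[20] M. Wang and C. Zhang, Observability from measurable sets for heat equations with bounded space-time potentials, arXiv:2611.16811.
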